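# The Number of Spurious States of the Hopfield Model at Low Temperature

Claude

*Autonomous unpublished manuscript*

We count the local minima of the mean field free energy of the Hopfield model with $p$ patterns, the number of spins having been sent to infinity first. The inverse temperature $\beta$ tends to infinity, subject to $\beta\le(\pi/2)^p$, and minima whose overlaps are closer than a fixed multiple of the temperature are not distinguished. The logarithm of their number is asymptotic to $p\,\Sigma(32\beta^2\ln^2\beta/\pi^5p)$, with an explicit function $\Sigma$. The symmetric mixtures account for this number down to the temperature $0.111\ldots\,p^{-1/2}\ln p$. There $\Sigma$ has a corner, and a family of states indexed by the integer points of a ball takes over. The upper bound rests on a quantization theorem: the overlaps of a local minimum that mixes sufficiently many patterns are close to integer multiples of a single number.

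**KEY WORDS:** Hopfield model; spurious states; complexity; mean field equations; Rademacher sums.

## 1. INTRODUCTION AND MAIN RESULTS

The Hopfield model [1] stores $p$ patterns $\xi^1,\dots,\xi^p\in\{-1,1\}^N$ in the Hamiltonian

$$\mathcal H_N=-\frac1N\sum_{i<j}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu S_iS_j$$

For independent unbiased patterns and $N\to\infty$, its free energy landscape is a function of $2^p$ mean field variables $y(\xi)\in(-1,1)$, one for each $\xi\in\{-1,1\}^p$ [2, 3]. If $E$ denotes the uniform average over $\xi$, this function is

$$f_\beta(y)=E\int_0^{y(\xi)}\tanh^{-1}t\,dt-\frac\beta2|m(y)|^2,\qquad m(y)=E[\xi\,y(\xi)]\tag{1.1}$$

The components of $m(y)$ are the overlaps with the patterns. For $\beta>1$ there are $2p$ global minima, which represent the memories. Every other local minimum is a spurious state. Our aim is to determine how many spurious states there are at a given low temperature $T=1/\beta$.

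It is convenient to use the variable $x=\beta m\in\mathbb R^p$ and the function

$$G(x)=\tfrac12|x|^2-\beta E\ln\cosh(x\cdot\xi)\tag{1.2}$$

The functions $f_\beta$ and $G/\beta$ are obtained from $E\int_0^{y}\tanh^{-1}t\,dt-x\cdot m(y)+|x|^2/2\beta$ by minimizing over $x$ and over $y$, respectively. Both minimizations are strictly convex, with continuous minimizers. Hence $y(\xi)=\tanh(x\cdot\xi)$ is a bijection between the local minima of $G$ and those of $f_\beta$. The *order* of $x$ is the number of its nonzero components. A critical point is a *symmetric solution* if these components all have the same absolute value.

Amit, Gutfreund, and Sompolinsky [4] found the symmetric solutions and, numerically, some asymmetric ones. Koch and Piasko [2] proved that all $3^p$ symmetric solutions exist for $\beta>1$. They also proved that those of order $2j+1$ are local minima if

$$\beta\,2^{-2j-1}\binom{2j}{j}>\ln\beta>1\tag{1.3}$$

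The equilibrium theory has since been carried much further; see refs. 5–7. Counts of spurious states, however, have mostly concerned zero temperature. Exponentially large families were constructed in refs. 8–10, and Gardner [11] computed the expected number of stable configurations for $p$ proportional to $N$. Gayrard [12] constructed hierarchical asymmetric mixtures, and further solutions of the zero-temperature equations occur in ref. 13. We know of no published asymptotic formula for the number of local minima of (1.1) at low positive temperature.

To state our results, put

$$L=\ln\beta,\qquad K=\frac{32}{\pi^5}\,\beta^2L^2\tag{1.4}$$

and define, for $\rho>0$,

$$\Sigma_1(\rho)=\inf_{t>0}\big[t\rho+\ln(1+2e^{-t})\big],\qquad \Sigma_2(\rho)=\inf_{t>0}\Big[t\rho+\ln\sum_{k\in\mathbb Z}e^{-tk^2}\Big]$$

$$\Sigma(\rho)=\max\{\Sigma_1(\rho),\,\Sigma_2(\rho/4)\}\tag{1.5}$$

Thus $\Sigma_1$ and $\Sigma_2$ are the largest entropies of distributions on $\{-1,0,1\}$ and on $\mathbb Z$ with second moment at most $\rho$. Let $\mathcal M_\varepsilon(p,\beta)$ be the largest cardinality of a set of local minima of $G$ with mutual Euclidean distances at least $\varepsilon$. In terms of overlaps, this is a count at resolution $\varepsilon T$.

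**Theorem 1.1.** Fix $0<\varepsilon\le1$, and let $\beta\to\infty$.

(i) Uniformly in all $p$ with $\beta\le(\pi/2)^p$,

$$\ln\mathcal M_\varepsilon(p,\beta)=(1+o(1))\,p\,\Sigma(K/p)\tag{1.6}$$

(ii) If $K/p$ stays bounded, then (1.6) also holds for the number of all local minima at which the Hessian of $G$ is at least $\beta^{-2}$, with no separation imposed.

Formula (1.6) covers three regimes. If $p\gg K$, the count is $(p/K)^{(1+o(1))K}$. If $p\ll K$, it is $(K/p)^{(1/2+o(1))p}$, which becomes $\beta^{(1+o(1))p}$ when $\ln\beta\gg\ln p$. In between, let $T=\vartheta\,p^{-1/2}\ln p$ with $\vartheta$ fixed and $p\to\infty$. Then $K/p\to\rho=8/(\pi^5\vartheta^2)$, and

$$\frac1p\ln\mathcal M_\varepsilon\to\begin{cases}-\rho\ln(\rho/2)-(1-\rho)\ln(1-\rho),&\rho\le2/3\\ \ln3,&2/3\le\rho\le\rho_c\\ \Sigma_2(\rho/4),&\rho\ge\rho_c\end{cases}\tag{1.7}$$

where $\rho_c\approx2.11$ solves $\Sigma_2(\rho_c/4)=\ln3$. The familiar estimate $3^p$ therefore has the right exponential order precisely for $0.111\ldots\le\vartheta\le0.198\ldots$. At lower temperatures the symmetric solutions are an exponentially small minority.

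The integers enter (1.5) through the following theorem. It applies to all local minima, without any separation or nondegeneracy condition. Put $n_1=\beta^2e^{-\sqrt L}$.

**Theorem 1.2.** Let $x$ be a local minimum of order $n$. The following hold as $\beta\to\infty$, uniformly in $p$ and $x$.

(i) $n\le(1+o(1))K$.

(ii) If $n\ge n_1$, there are a number $h$ with $(\pi^2/4-o(1))/L\le h\le\pi\beta/\sqrt n$ and a vector $k\in\mathbb Z^p$, nearest to $x/h$, such that

$$|x/h-k|\le4\sqrt L,\qquad |k|^2\le(1+o(1))K\tag{1.8}$$

The vector $k$ has $n-o(n)$ nonzero entries.

(iii) If, in addition, $|k|^2\ge(1/4+\eta)K$ for some fixed $\eta\in(0,1)$, then all but $o(K)$ of the nonzero entries of $k$ have the same absolute value.

The bound (i) is attained by symmetric solutions. Our last theorem shows this, and also confirms the behavior of even orders suggested in refs. 2 and 4.

**Theorem 1.3.** (i) For every $\beta>1$, the symmetric solutions of positive even order are saddle points.

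(ii) Fix $\eta\in(0,1)$ and let $\beta$ be sufficiently large. A symmetric solution of odd order $n$ is a local minimum if $n\le(1-\eta)K$, and is not one if $n\ge(1+\eta)K$.

So a large odd order $n$ becomes stable at $\beta\sim(\pi^5n/8)^{1/2}/\ln n$, whereas (1.3) requires $\beta$ of order $\sqrt n\ln n$.

The two scales $K$ and $K/4$ can be understood as follows. If $x=hk$ and $\sum k_\mu$ is odd, the field $x\cdot\xi$ avoids the origin. After thermal smoothing, this creates a well of curvature about $e^{-\pi^2/2h}$. For a symmetric solution the well only has to overcome a negative curvature of size about $\beta^{-2}$. For unequal components it must also balance a force of size about $\beta^{-1}$. The smallest spacings are therefore $\pi^2/4L$ and $\pi^2/2L$, and $|x|^2\approx2\beta^2/\pi$ turns these into $|k|^2=K$ and $K/4$.

Integral representations by products of cosines are classical for Rademacher sums [14]. The principle that a large characteristic function forces the coefficients to lie near a lattice comes from Littlewood–Offord theory [15, 16]. The doubled geometric sequence used in Proposition 3.3 occurs among the mixtures of refs. 4 and 12.

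We do not bound the number of nearly degenerate minima inside one ball of radius $\varepsilon$, and we make no claim for $\beta>(\pi/2)^p$ in Theorem 1.1. Theorem 1.2 is proved in Section 2, Theorem 1.3 in Section 3, and Theorem 1.1 in Section 4.

## 2. THE QUANTIZATION OF OVERLAPS

Unless stated otherwise, $\beta$ is large. Positive constants $c,C$ and all error terms are independent of $p$ and $x$, but may depend on parameters declared to be fixed. A quantity is *negligible* if it is $O(e^{-cL^2})$. We write $S=x\cdot\xi$, $\sigma=|x|$, $X=\max|x_\mu|$, and $\operatorname{sinc}t=(\sin t)/t$. Scalar functions act on vectors componentwise.

The gradient and Hessian of $G$ are

$$\nabla G=x-\beta E[\xi\tanh S],\qquad H=I-\beta E[\xi\xi^{\mathsf T}\operatorname{sech}^2S]\tag{2.1}$$

All diagonal entries of $H$ equal $\delta=1-\beta E\operatorname{sech}^2S$.

**Proposition 2.1.** (a) If $x\ne0$ and $x\cdot\nabla G(x)=0$, then $\beta/2\le\sigma\le\beta$ and $x\cdot Hx\ge\sigma^2/2$. If also $X/\sigma\to0$, then $\sigma^2=(2/\pi+o(1))\beta^2$.

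(b) At a local minimum of order $n$,

$$\delta\ge\frac1{2n},\qquad |H_{\mu\nu}|\le\delta,\qquad X\le\beta\sqrt\delta+\sqrt\beta\tag{2.2}$$

*Proof.* In (a) we have $\sigma^2=\beta E[S\tanh S]\le\beta\sigma$. From $ES^4\le3\sigma^4$ we get $E|S|\ge\sigma/\sqrt3$. Since $t\tanh t\ge t^2/(1+|t|)$, Jensen's inequality gives $1+\sigma/\sqrt3\ge\beta/3$, and so $\sigma\ge\beta/2$. The bound $t^2\operatorname{sech}^2t\le1$ gives $x\cdot Hx\ge\sigma^2-\beta$. Finally, $\sigma^2=\beta(E|S|+O(1))$, and $E|S|/\sigma\to\sqrt{2/\pi}$ by the central limit theorem when $X/\sigma\to0$.

At a local minimum $H\ge0$, which excludes $x=0$. The first bound in (2.2) follows from (a) by taking the trace of $H$ over the support of $x$. The second follows from positivity. Positivity also gives $(Hx)_\mu^2\le\delta\,x\cdot Hx\le\delta\beta^2$. Since $\delta\ge0$, the Schwarz inequality gives

$$|x_\mu-(Hx)_\mu|\le\beta E[|S|\operatorname{sech}^2S]\le\beta(E\operatorname{sech}^2S)^{1/2}\le\sqrt\beta$$

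This proves the third bound. ∎

We shall use the Fourier representations

$$\operatorname{sech}^2t=\int_0^\infty w(s)\cos st\,ds,\qquad \tanh t=\int_0^\infty w(s)\frac{\sin st}{s}\,ds,\qquad w(s)=\frac{s}{\sinh(\pi s/2)}\tag{2.3}$$

On $[0,\infty)$ the function $w$ is decreasing, has integral one, and satisfies $ce^{-\pi s/2}\le w(s)\le C(1+s)e^{-\pi s/2}$. Define

$$\varphi(s)=\prod_\mu\cos(x_\mu s),\qquad Q(s)=\sum_\mu\sin^2(x_\mu s)$$

Let $\varphi_\mu$ and $\varphi_{\mu\nu}$ be the same product with the indicated factors omitted. Then $E\cos sS=\varphi$, and for $\mu\neq\nu$,

$$E[\xi_\mu\sin sS]=\varphi_\mu\sin(x_\mu s),\qquad E[\xi_\mu\xi_\nu\cos sS]=-\varphi_{\mu\nu}\sin(x_\mu s)\sin(x_\nu s)\tag{2.4}$$

Each of the three products is at most $e^{1-Q/2}$ in absolute value. Consequently,

$$|E[\xi\sin sS]|+\|E[\xi\xi^{\mathsf T}\cos sS]\|\le Ce^{-Q(s)/4}\tag{2.5}$$

Near the origin we have

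$$Q(s)\ge\sigma^2s^2/2,\qquad e^{-\sigma^2s^2}\le\varphi(s)\le e^{-\sigma^2s^2/2}\qquad\text{if }|s|X\le1\tag{2.6}$$

At a critical point, for every $\mu$ with $x_\mu\ne0$,

$$1=\beta\int_0^\infty w\,\varphi_\mu\operatorname{sinc}(x_\mu s)\,ds,\qquad 1-\delta=\beta\int_0^\infty w\,\varphi\,ds\tag{2.7}$$

The next proposition shows that low frequencies alone cannot make a critical point stable: $Q$ has to return to a small value.

**Proposition 2.2.** Let $x$ be a local minimum of order $n\ge n_1$, arranged by permutations and sign changes so that $0<x_1\le\dots\le x_n$. Put $j=\lceil n^{4/5}\rceil$ and $s_1=\pi/(2x_{2j})$. Then $n\le CK$, $x_j\ge c/L$, and $s_1\ge\sqrt n/\beta$. There is a smallest $s_0\ge s_1$ with $Q(s_0)\le40L$, and

$$\max\Big\{\delta,\ \beta\int_{s_0}^\infty we^{-Q/4}\,ds\Big\}\le\exp\big(\sqrt L-\pi s_0/2\big)\tag{2.8}$$

*Proof.* By (2.2), (2.4), and (2.7),

$$2\delta\le3\delta-\frac{x_1}{x_2}H_{12}=\beta\int_0^\infty w\,\varphi_{12}\,\psi\,ds$$

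where

$$\psi(s)=3\cos(x_2s)\big[\operatorname{sinc}(x_1s)-\cos(x_1s)\big]-\frac{x_1}{x_2}\sin(x_1s)\sin(x_2s)$$

The quadratic terms cancel, so $|\psi(s)|\le C\min\{1,(x_2s)^4\}$. For $s\le\pi/(2x_j)$ we have $Q(s)\ge cj(x_2s)^2$, and hence $|\varphi_{12}\psi|\le Cj^{-2}$. This range contributes at most $C\beta n^{-8/5}\le1/(2n)\le\delta$. It follows that

$$\frac1{2n}\le\delta\le C\beta\int_{\pi/(2x_j)}^\infty we^{-Q/2}\,ds\tag{2.9}$$

Since $(n-2j)x_{2j}^2\le\beta^2$, we obtain

$$\sqrt n/\beta\le s_1\le\pi/(2x_j)\le\ln(C\beta n)$$

This implies $n\le CK$ and $x_j\ge c/L$.

Let $J$ be an interval of length one. Hölder's inequality, applied to the factors with $j<\mu\le n$, gives

$$\int_Je^{-Q/4}ds\le\max_{j<\mu\le n}\int_Je^{-(n-j)\sin^2(x_\mu s)/4}ds\le\frac{C(1+1/x_j)}{\sqrt n}\le\frac{CL}{\sqrt n}$$

Summing over consecutive intervals, we find for every $a\ge0$ that

$$\beta\int_a^\infty we^{-Q/4}ds\le CLe^{\sqrt L/2}(1+a)e^{-\pi a/2}\tag{2.10}$$

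The set where $Q>40L$ contributes only $O(\beta^{-19})$ to (2.9), whereas $\delta\ge c/K$. Thus $s_0$ exists, and $\delta$ is at most a constant times the right side of (2.10) with $a=s_0$. This gives first $s_0\le CL$, and then (2.8). ∎

**Proof of Theorem 1.2.** Since $n_1=o(K)$, we may assume $n\ge n_1$. By (2.8) and $\delta\ge c/K$, we have $s_0\le4L/\pi+O(\sqrt L)$. Put $h=\pi/s_0$, which lies in the asserted range. Let $k_\mu$ be the integer nearest to $x_\mu/h$, with ties rounded away from zero. Then

$$|x/h-k|\le\tfrac12Q(s_0)^{1/2}\le4\sqrt L$$

Moreover, $k_\mu\ne0$ for $2j\le\mu\le n$, because $s_0\ge s_1$.

We have $|k|\le\sigma s_0/\pi+4\sqrt L$. If $\delta\ge1/L$, then (2.8) gives $s_0=O(\sqrt L)$, so $|k|^2=o(K)$. If $\delta<1/L$, then $\sigma^2=(2/\pi+o(1))\beta^2$ by Proposition 2.1. In both cases,

$$n-2j\le|k|^2\le\Big(\frac{\pi s_0}{4L}\Big)^2K+o(K)\tag{2.11}$$

This proves (i) and (ii).

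Under the hypothesis of (iii), (2.11) gives $\pi s_0/2\ge(\sqrt{1+4\eta}-o(1))L$. Both quantities on the left of (2.8) are then at most $\beta^{-1-\eta}$, and $X\le2\sqrt\beta$ by (2.2).

We claim that $Q\ge40L$ on $[L/\beta,s_0]$. Up to $1/(2\sqrt\beta)$ this follows from (2.6). From there to $s_1$, the components with $j\le\mu\le2j$ give $Q(s)\ge cjs^2/L^2\ge c\beta^{1/2}/L^2$. Beyond $s_1$ the claim holds by the definition of $s_0$.

By (2.5), the equation $\nabla G=0$ therefore takes the form

$$x=\beta\int_0^{L/\beta}w\varphi\,\frac{\tan(sx)}{s}\,ds+e,\qquad|e|\le C\beta^{-1-\eta}$$

Put $M_i=\beta\int_0^{L/\beta}w\varphi s^{2i}ds$. By (2.6), $M_1\ge c\beta^{-2}$ and $M_2\le C\beta^{-4}$. Expanding the tangent, we get, for $\mu\le n$,

$$1=M_0+\tfrac13M_1x_\mu^2+O(\beta^{-4}x_\mu^4)+e_\mu/x_\mu$$

Discard the indices for which $\mu<2j$, or $x_\mu>L$, or $|e_\mu|>\beta^{-2-\eta/2}$, or $|x_\mu/h-k_\mu|>1/4$. Their number is at most

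$$2j+\beta^2/L^2+C\beta^{2-\eta}+256L=o(K)$$

For the remaining $\mu\le n$ we have $x_\mu\ge c/L$ and

$$x_\mu^2=3(1-M_0)/M_1+O(L\beta^{-\eta/2})$$

These components differ from one another by $o(h)$, so their $k_\mu$ coincide. ∎

To count minima of all orders, we also need a cruder estimate that remains valid below $n_1$.

**Proposition 2.3.** Fix $\varepsilon>0$. An $\varepsilon$-separated set of local minima with a common support of size $n$ has at most

$$\exp\big[(\tfrac12+o(1))\,n\ln(CK/n)+CL^2\big]\tag{2.12}$$

elements.

*Proof.* We use two volume bounds in $\mathbb R^n$. A ball of radius $R\ge c\sqrt n$ contains at most $(CR/\sqrt n)^n$ integer points. A ball of any radius $R$ contains at most $(1+4R/\varepsilon)^n$ points that are $\varepsilon/2$-separated.

Let $n\ge n_1$, and apply Theorem 1.2. Round $h$ to relative precision $\beta^{-2}$. This leaves at most $\beta^3$ possibilities and moves $hk$ by $o(1)$. For each possibility there are at most $(C\beta/h\sqrt n)^n$ vectors $k$. For each $k$ there are at most $(C+Ch\sqrt L)^n\le(ChL)^n$ minima. The product is bounded by (2.12).

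Now let $n<n_1$, so that $\delta\ge\beta^{-3}$. Put $r=\lceil10L\rceil$ and $a_0=0$. For $i<r$, let $a_{i+1}$ be the smallest $|x_\mu|$ that is at least $a_i+\beta^{-2}$, stopping if there is none. Suppose that $a=a_r$ is defined. We claim that

$$Q(s)\le100L^2\quad\text{for some }s\text{ with }1/(3a)\le s\le100L^2\tag{2.13}$$

To see this, consider

$$F(z)=-1+\beta\int_0^{1/(3a)}w(s)\varphi(s)\frac{\tan zs}{zs}\,ds$$

It is analytic and bounded by $3\beta$ on the disk $|z|\le3a$. If (2.13) fails, then by (2.7) the numbers $F(0)+\delta,F(a_1),\dots,F(a_r)$ are all $O(\beta e^{-50L^2})$.

Let $P$ be the Lagrange polynomial of $F$ at $a_1,\dots,a_r$. The nodes are at most $\beta$ and are $\beta^{-2}$-separated, so $|P(0)|\le Cr\beta^{3r+1}e^{-50L^2}$, which is negligible. Hermite's remainder formula gives

$$|F(0)-P(0)|=\Big|\frac1{2\pi i}\oint_{|z|=3a}F(z)\prod_{l=1}^r\frac{a_l}{a_l-z}\,\frac{dz}z\Big|\le3\beta\,2^{-r}\le\beta^{-5}$$

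This contradicts $\delta\ge\beta^{-3}$, and proves (2.13).

Call a component *large* if $|x_\mu|\ge a$. If $a_r$ is not defined, no component is large. Every other component is within $\beta^{-2}$ of some $\pm a_i$ with $i<r$. Record the $a_i$ to precision $\beta^{-2}$, and record for each index either its value $\pm a_i$ or the fact that it is large. There are at most $e^{CL^2}(CL)^n$ records. Each determines the part of $x$ that is not large, up to $o(1)$.

Suppose there are $n'>0$ large components. By (2.13), they lie within Euclidean distance $5hL$ of $h\mathbb Z^{n'}$, where $h=\pi/s$ satisfies

$$c/L^2\le h\le3\pi a\le3\pi\beta/\sqrt{n'}$$

Counting as in the first case gives at most $\beta^3(C\beta L^2/\sqrt{n'})^{n'}$ minima per record. This expression increases with $n'\le n$. The total is thus at most $e^{CL^2}(C\beta L^3/\sqrt n)^n$. Since $\ln(K/n)\ge\sqrt L$, this is bounded by (2.12). ∎

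## 3. THREE FAMILIES OF LOCAL MINIMA

We begin with an identity for pairs of components. Given $\mu\ne\nu$, let $R=S-x_\mu\xi_\mu-x_\nu\xi_\nu$ and $g(t)=\beta E\tanh(R+t)$. The function $g$ is odd. Averaging (2.1) over $\xi_\mu$ and $\xi_\nu$ shows that, at a critical point,

$$g(x_\mu\pm x_\nu)=x_\mu\pm x_\nu,\qquad \delta\pm H_{\mu\nu}=1-g'(x_\mu\pm x_\nu)\tag{3.1}$$

Consider a symmetric solution $(a,\dots,a,0,\dots,0)$ of order $n\ge2$, with $a>0$. The vector $x$ is an eigenvector of $H$. Its eigenvalue is positive, because $t^2\operatorname{sech}^2t<t\tanh t$ for $t\neq0$. On the orthogonal complement of $x$ within the support, the eigenvalue is

$$\lambda=1-g'(0)=\frac{g(2a)}{2a}-g'(0)=-\frac\beta a\int_0^\infty w(\theta/a)\cos^{n-2}\theta\,(1-\operatorname{sinc}2\theta)\,d\theta\tag{3.2}$$

Off the support the eigenvalue is $\delta$, which is the average of the $n$ eigenvalues just described.

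**Proposition 3.1.** Fix $\eta\in(0,1)$. If $n$ is odd and $\beta^2/(8L^2)\le n\le(1-\eta)K$, then the symmetric solutions of order $n$ satisfy $a\ge c/L$ and $H\ge\beta^{-2}$.

*Proof.* By Proposition 2.1, $na^2=(2/\pi+o(1))\beta^2$, and the eigenvalue of $x$ is at least $1/2$. Hence $c/L\le a\le CL$ and $\pi^2/2a\le(2-\eta/2)L$. It remains to estimate $\lambda$.

The range $\theta\le\pi/2$ contributes $O(1/n)$ to (3.2). In the remaining range write $\theta=l\pi+t$ with $l\ge1$ and $|t|\le\pi/2$. Its contribution is

$$\frac\beta a\int_{-\pi/2}^{\pi/2}\cos^{n-2}t\,\sum_{l\ge1}(-1)^{l+1}w\Big(\frac{l\pi+t}a\Big)\Big[1-\frac{\sin2t}{2(l\pi+t)}\Big]dt$$

The sum splits into two alternating series with decreasing terms. Since $-\pi/2\le(\ln w)'(s)\le-c\min\{1,s\}$, it is at least

$$(cL^{-2}-C|t|)\,w\big((\pi+t)/a\big)$$

and $w((\pi+t)/a)=w(\pi/a)e^{O(L|t|)}$. The factor $\cos^{n-2}t$ has width $n^{-1/2}=O(L/\beta)$. Integration gives

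$$\lambda\ge cL^{-2}w(\pi/a)-C/n\ge cL^{-2}\beta^{-2+\eta/2}-CL^2\beta^{-2}\ge\beta^{-2}\qquad∎$$

**Proof of Theorem 1.3.** For even $n$, the integrand in (3.2) is nonnegative, so $\lambda<0$ for every $\beta>1$. This proves (i). In (ii), the solutions of order one are the global minima, and the other odd orders up to $\beta^2/(8L^2)$ satisfy (1.3). The remaining assertions follow from Proposition 3.1 and Theorem 1.2(i). ∎

For the other two families we use the following observation. Suppose that

$$H\ge\lambda>0\ \text{ on the ball }|x'-x|\le r,\qquad|\nabla G(x)|<\lambda r/2\tag{3.3}$$

Then $G$ is larger on the boundary of the ball than at its center, so the ball contains a local minimum.

**Proposition 3.2.** Fix $\gamma\in(0,1)$. Suppose that $k\in\mathbb Z^p$ has an odd sum, has at least $\beta$ entries equal to $\pm1$, and satisfies

$$\max|k_\mu|\le\beta^{(1-\gamma)/3},\qquad\gamma^2K/8\le|k|^2\le\gamma^2K/4$$

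Then there is a number $h\in[c/L,C/L]$, unchanged under permutations of $k$, such that $G$ has a local minimum with $H\ge\beta^{-1}$ within distance $L^{-3}$ of $hk$.

*Proof.* Along the ray $x=hk$, the ratio $\beta E[S\tanh S]/\sigma^2$ decreases from $\beta$ to $0$. Choose the unique $h$ at which it equals one, so that $x\cdot\nabla G(x)=0$. By Proposition 2.1,

$$\pi^2/2h=(1+o(1))\,2L|k|/\sqrt K$$

Thus $h$ is in the stated range, $X\le\beta^{(1-\gamma)/3}$, and $A=w(\pi/h)$ satisfies

$$\beta^{-\gamma-o(1)}\le A\le\beta^{-\gamma/2}$$

Write each frequency as $s=l\pi/h+t$, with $l\ge0$ and $|t|\le\pi/2h$. Since $k\cdot\xi$ is odd, $e^{isS}=(-1)^le^{itS}$. Also $Q(s)=Q(t)$. We call the sets $|t|\le L/\beta$ *windows*. Outside the windows $Q\ge cL^2$. This follows from (2.6) when $|t|\le\beta^{-1/3}$, and from $Q\ge\beta\sin^2ht$ otherwise. By (2.5), these frequencies contribute negligibly to $\nabla G$ and $H$.

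In the rest of the proof, integrals in $t$ run over $|t|\le L/\beta$. Put $M_0=\frac\beta2\int w\varphi\,dt$. Summing over the windows gives, up to a negligible error,

$$\beta E[\xi\tanh S]=\beta\int\big[\tfrac12w(t)+O(|t|)\big]\varphi(t)\frac{\tan(tx)}t\,dt$$

Here the bracket is a scalar, and $|\tan(tx)/t-x|\le Ct^2X^2\sigma$. By (2.6), the right side equals $(M_0+O(1/\beta))x$ plus a vector of norm $O(X^2/\beta)$. Since $\nabla G(x)$ is orthogonal to $x$, we conclude that

$$|\nabla G(x)|\le CX^2/\beta,\qquad|1-M_0|\le C/\beta\tag{3.4}$$

For a unit vector $v$ and $|t|\le L/\beta$, (2.4) gives

$$E[(v\cdot\xi)^2\cos tS]=\varphi(t)\big[1-t^2(v\cdot x)^2+O\big(X^2t^2(1+\sigma^2t^2)\big)\big]$$

It follows that

$$v\cdot Hv=1-\beta\int W(t)\varphi(t)\big[1-t^2(v\cdot x)^2\big]dt+O(1/\beta)$$

where

$$W(t)=\tfrac12w(t)+\sum_{l\ge1}(-1)^lw(l\pi/h+t)=\tfrac12w(t)-(1+o(1))A>0$$

The term containing $(v\cdot x)^2$ is nonnegative, and $\beta\int\varphi\,dt\ge c$. Hence (3.4) implies $H(x)\ge cA$.

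Now replace $x$ by $x+d$, with $|d|\le L^{-3}$. This changes $Q(s)^{1/2}$ by at most $s|d|$. So the frequencies $s\le L^2$ outside the windows remain negligible, and those with $s>L^2$ are negligible because of $w$. The quantity $E[(v\cdot\xi)^2\cos sS]$ changes by at most $\sqrt3\,s|d|$. The windows therefore change $H$ by at most

$$C\beta|d|\int_{\rm windows}s\,w(s)\,ds\le C|d|L^2(\beta^{-1}+A)=o(A)$$

Since $X^2/\beta\le\beta^{-\gamma-(1-\gamma)/3}=o(AL^{-3})$, condition (3.3) holds with $\lambda=cA$ and $r=L^{-3}$. ∎

When $\beta$ is much larger than $p$, the force in (3.4) is too strong for this construction. We remove it by using $O(\ln p)$ patterns to make the distribution of the field flat near the origin. Almost all other overlaps can then be chosen freely.

**Proposition 3.3.** If $L/\ln(\pi/2)\le p\le\beta^{9/5}$, then $G$ has at least $(\beta/\sqrt p)^{(1-o(1))p}$ local minima with mutual distances at least one.

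*Proof. Step 1: The trial vectors.* Put

$$b=\frac{165}{2048},\quad\kappa_0=\frac{143}{200},\quad u(\kappa)=\frac{1254-330\kappa}{2048},\quad\tilde u(\kappa)=\frac{330+90\kappa}{2048}$$

and write $u,\tilde u$ for the values at $\kappa_0$. Choose $\ell$ with $L\sqrt p\le2^\ell<2L\sqrt p$, and put $\tau=2^{-\ell}b$. Choose a power of two $M$ such that $\Delta=\tau/M$ lies in $[L^7/\beta,2L^7/\beta)$. Let $q=p-14-2\ell$. Then $q=p-O(\ln p)$ and $\ln M=(1+o(1))\ln(\beta/\sqrt p)$. The lower bound on $p$ gives

$$p(2/\pi)^q\le CL^2p^2(2/\pi)^p\le CL^4/\beta\tag{3.5}$$

Choose $v_1,\dots,v_q$ arbitrarily in $\{0,\Delta,\dots,(M-1)\Delta\}$. Their squares sum to at most $b^2/L^2$. Append two multiples $v_{q+1},v_{q+2}$ of $\Delta$ such that $\sum v_i/\Delta$ is odd and

$$|v|^2=\tfrac7{50}b^2+\tfrac23\tau^2+O(\Delta^{3/2})\tag{3.6}$$

To do so, take $v_{q+1}$ as large as possible without exceeding the target. This leaves a deficit $O(\Delta)$. Then take $v_{q+2}$ within $2\Delta$ of the square root of the deficit, with the required parity. Note that $|v_{q+1}|+|v_{q+2}|<b/2$. Define

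$$m=\Big(u,\ \underbrace{\tilde u,\dots,\tilde u}_{11};\ \frac b2,\frac b4,\dots,\tau;\ \frac b2,\frac b4,\dots,\tau;\ v_1,\dots,v_{q+2}\Big)$$

and write $m\cdot\xi=B+U+U'+V$ according to the four blocks.

The variables $U,U'$ are uniform on the odd multiples of $\tau$ in $(-b,b)$. The variable $V$ is an odd multiple of $\Delta$. By Hoeffding's inequality, $|V|<b$ outside an event of negligible probability.

Write $B=u\xi_1+\tilde uY$, where $Y$ is a sum of eleven signs. We have $3\tilde u-u=b$. Thus $|B|=b$ on the event $\mathcal T=\{Y=-3\xi_1\}$, which has probability $330/2048=2b$. Off $\mathcal T$ we have $|B|\ge u-\tilde u>3.7b$. Consequently, when $|V|<b$,

$$|m\cdot\xi|\ge\Delta,\qquad\text{and}\qquad\operatorname{sgn}(m\cdot\xi)=\operatorname{sgn}B\ \text{ off }\mathcal T\tag{3.7}$$

*Step 2: The zero-temperature equation.* We compute $\hat m=E[\xi\operatorname{sgn}(m\cdot\xi)]$, omitting negligible errors. Let $\bar V=V+\chi(V)$ be the odd multiple of $\tau$ nearest to $V$. The sawtooth function $\chi$ has period $2\tau$.

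Given $\mathcal T$, the sum $B+U$ is uniform on the odd multiples of $\tau$ in $(-2b,2b)$. For $|V|<b$, averaging $\operatorname{sgn}(m\cdot\xi)$ over this sum gives $(U'+\bar V)/2b$. Since $\mathcal T$ has probability $2b$, we get $\hat m_\mu=E[\xi_\mu(U'+\bar V)]$ in the last two blocks. Thus $\hat m_\mu=m_\mu$ in the third block, and by symmetry in the second. In the fourth block,

$$\hat m_\mu=m_\mu+E[\xi_\mu\chi(V)]\tag{3.8}$$

For the first block put $\kappa=E\operatorname{sgn}(b+U+U'+V)$. Given $(\xi_1,Y)$, the mean of $\operatorname{sgn}(m\cdot\xi)$ is $\kappa\operatorname{sgn}Y$ on $\mathcal T$, is $\operatorname{sgn}Y$ for $|Y|\ge5$, and is $\xi_1$ otherwise. The values $Y=1,3,\dots,11$ have multiplicities $462,330,165,55,11,1$. Therefore

$$\hat m_1=\frac{924+330(1-\kappa)}{2048}=u(\kappa),\qquad\hat m_2=\dots=\hat m_{12}=\frac{2640+990(1+\kappa)}{11\cdot2048}=\tilde u(\kappa)$$

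To find $\kappa$, note that $U+U'=2\tau l$ with probability $(2^\ell-|l|)4^{-\ell}$ for $|l|\le2^\ell$. Hence the function $z\mapsto E\operatorname{sgn}(b+z+U+U')$ equals $3/4$ at zero, with $\operatorname{sgn}0=0$. It jumps by $(2^\ell-2l)4^{-\ell}$ at each point $z=2\tau l$ in $(-b,b)$. For $2\tau l<|z|<2\tau(l+1)\le b$ with $l\ge0$, its even part is therefore $3/4-l(l+1)4^{-\ell}$. Since $V$ is symmetric,

$$\kappa=\frac34-\frac{E\bar V^2-\tau^2}{4b^2},\qquad E\bar V^2=|v|^2+2E[V\chi(V)]+E\chi(V)^2$$

Now $\kappa_0=3/4-7/200$. Combining these formulas with (3.6) and (3.8), we obtain

$$|\hat m-m|\le C(D+\Delta^{3/2}),\qquad D=\sum_\mu|E[\xi_\mu\chi(V)]|+\Big|E\chi(V)^2-\frac{\tau^2-\Delta^2}3\Big|\tag{3.9}$$

*Step 3: Most choices have small $D$.* On the $M$ odd multiples of $\Delta$ modulo $2\tau$, expand $\chi$ and $\chi^2$ in the functions $e^{i\pi lz/\tau}$, $0\le l<M$. The constant terms are $0$ and $(\tau^2-\Delta^2)/3$. By summation by parts, the other coefficients are at most $C/\min\{l,M-l\}$ in absolute value, so their absolute sum is $O(L)$.

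Both $|Ee^{i\pi lV/\tau}|$ and $|E[\xi_\mu e^{i\pi lV/\tau}]|$ are bounded by a product of $q-1$ of the factors $|\cos(\pi lv_\nu/\tau)|$, $\nu\le q$. Let $v_1,\dots,v_q$ be chosen independently and uniformly. For $l\ne0$, the number $M'=M/\gcd(l,M)$ is even, and the mean of each factor is

$$\frac1{M'}\sum_{r=0}^{M'-1}\Big|\cos\frac{\pi r}{M'}\Big|=\frac1{M'}\cot\frac\pi{2M'}<\frac2\pi$$

Thus the mean of $D$ is at most $CpL(2/\pi)^q$. By (3.5), (3.9), and Markov's inequality, at least $M^q/2$ choices satisfy $|\hat m-m|\le CL^5/\beta$.

*Step 4: Positive temperature.* For such a choice put $x=\beta m$. By (3.7), $|S|\ge L^7$ outside an event of negligible probability. Hence $|\nabla G(x)|\le CL^5$. If $|d|\le L^6$, Hoeffding's inequality shows that $|d\cdot\xi|>L^7/2$ also has negligible probability. Therefore

$$\|I-H(x+d)\|\le\beta p\,E\operatorname{sech}^2\big((x+d)\cdot\xi\big)\le\tfrac12$$

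By (3.3), there is a local minimum within distance $L^6$ of $x$. Different choices give vectors $x$ at distance at least $\beta\Delta\ge L^7$, and the assertion follows. ∎

## 4. THE NUMBER OF LOCAL MINIMA

We use some elementary properties of (1.5). Both $\Sigma_i$ are continuous, and

$$\Sigma_i(\rho)\sim\rho\ln(1/\rho)\quad(\rho\to0),\qquad\Sigma_2(\rho)\sim\tfrac12\ln\rho\quad(\rho\to\infty)$$

For $\rho\le2/3$, $\Sigma_1$ is the first expression in (1.7), and for larger $\rho$ it equals $\ln3$. By the exponential Chebyshev inequality, the ball $|k|^2\le\rho p$ contains at most $e^{p\Sigma_1(\rho)}$ points of $\{-1,0,1\}^p$ and at most $e^{p\Sigma_2(\rho)}$ points of $\mathbb Z^p$.

**Proof of Theorem 1.1(i).** It suffices to consider sequences along which $\rho=K/p$ converges in $[0,\infty]$.

In the lower bounds we shall use symmetric solutions of one order, or the minima attached by Proposition 3.2 to the permutations of one vector. Each such family lies within $L^{-3}$ of distinct points of a lattice $h\mathbb Z^p$ with $h\ge c/L$. A unit ball therefore contains at most $(2p+1)^{CL^2}$ of its members. Passing to a $1$-separated subfamily reduces the logarithm of the count by $O(L^2\ln p)$. This is $o(p\Sigma(\rho))$ whenever $p\ge\beta^{9/5}$, and will be ignored.

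*Case 1: $\rho\to0$.* Here $p\Sigma(\rho)\sim K\ln(p/K)$. By Theorem 1.2(i), there are at most $\exp[(1+o(1))K\ln(p/K)]$ possible supports. By Proposition 2.3, each carries at most $e^{CK}$ separated minima. Conversely, Proposition 3.1 provides $2^n\binom pn$ minima, with $n$ odd and $n\sim(1-\eta)K$. Let $\eta\to0$.

*Case 2: $\rho\to\rho_0\in(0,\infty)$.* Fix a small $\eta>0$. By Proposition 2.3, the minima of order at most $\eta K$ contribute at most $\exp[Cp\eta\ln(1/\eta)+o(p)]$, with $C$ independent of $\eta$.

For larger orders, Theorem 1.2 gives $h=O(1/L)$, and so $|x-hk|=o(1)$. Within an $\varepsilon$-separated set, $x$ is then determined by $k$ and by the value of $h$ rounded to relative precision $\beta^{-2}$. It remains to count the vectors $k$.

Those with $|k|^2\le(1/4+\eta)K$ number at most $\exp[p\Sigma_2((1/4+\eta)\rho)]$. For the others, all but $o(p)$ entries lie in $\{0,\pm k_*\}$ for some integer $k_*\le\beta^2$. Since $|k|^2=O(p)$, the positions and values of the exceptional entries, together with $k_*$, can be chosen in $e^{o(p)}$ ways. At most $(1+o(1))K$ of the remaining entries are nonzero, which leaves at most $\exp[p\Sigma_1(\rho_0)+o(p)]$ choices. Letting $\eta\to0$ proves the upper bound.

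For the lower bound, apply Proposition 3.1 with an odd $n\sim\min\{(1-\eta)K,2p/3\}$, and let $\eta\to0$. This gives the rate $\Sigma_1(\rho_0)$.

Next, take $\gamma$ close to one. By truncating a discrete Gaussian, we obtain a finitely supported distribution on $\mathbb Z$ with positive mass at $1$, with second moment strictly between $\gamma^2\rho_0/8$ and $\gamma^2\rho_0/4$, and with entropy arbitrarily close to $\Sigma_2(\gamma^2\rho_0/4)$. Choose $k$ with asymptotically these frequencies, changing one entry if necessary to make its sum odd. Proposition 3.2 applies to all permutations of $k$. Stirling's formula and $\gamma\to1$ give the rate $\Sigma_2(\rho_0/4)$.

*Case 3: $\rho\to\infty$.* Here $p\Sigma(\rho)\sim\frac p2\ln\rho$. If $p\le e^{\sqrt L}$, the volume bound $(1+2\beta/\varepsilon)^p$ suffices, since all minima satisfy $|x|\le\beta$. Otherwise, sum (2.12) over the $2^p$ supports, using that $n\ln(CK/n)$ increases for $n\le p$. This proves the upper bound.

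For $p\le\beta^{9/5}$, the lower bound is Proposition 3.3. For $p>\beta^{9/5}$, put $r=\lfloor\sqrt{\rho/8}\rfloor$, so that $r\le\beta^{1/10}L$. Let $k$ have $\lceil\beta\rceil$ entries equal to one, and distribute its other entries as evenly as possible over $\{1,\dots,r\}$. Change one of the latter if necessary to make the sum odd. Then $|k|^2\sim K/24$, and Proposition 3.2 applies with $\gamma=1/2$. The number of distinct permutations of $k$ is $r^{(1+o(1))p}$, as required. ∎

**Proof of Theorem 1.1(ii).** The minima constructed in Cases 1 and 2 satisfy $H\ge\beta^{-2}$, so the lower bound holds. For the upper bound it suffices, by (i), to show that a unit ball contains at most $\exp[o(p\Sigma(\rho))]$ minima with $H\ge\beta^{-2}$.

Let $x$ be such a minimum, and suppose that $0<t=x_\mu-x_\nu\le1$. By (3.1), the mean of $g'$ on $[0,t]$ is one, while $g'(t)\le1-\beta^{-2}$. We have $|g''|\le2g'$, $|g'''|\le4g'$, and $g''(0)=0$. Hence $g'$ varies by at most $Ct^2$ on $[0,t]$, and $t\ge c/\beta$. The distinct values of the components of $x$ are therefore $c/\beta$-separated. Since $|x|\le\beta$, there are at most $C\beta^{4/3}$ of them.

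The Hessian is Lipschitz in operator norm, with constant $C\beta$. So two such minima are at distance at least $c\beta^{-3}$. Their orders are at most $2K$, and thus they remain distinct when all components are rounded to multiples of $\beta^{-6}$. There are at most $\exp(C\beta^{4/3}L)$ possible sets of rounded values.

Fix one such set, and replace each component by its rank in the set. For two minima in the same unit ball, the vectors of ranks differ by an integer vector of norm at most $C\beta$. The logarithm of the number of minima in the ball is therefore at most

$$C\beta^{4/3}L+p\Sigma_2(C\beta^2/p)\le C\beta^2\ln(p/\beta^2)$$

Since $\beta^2=O(K/L^2)$ and $K/p$ is bounded, this is $o(p\Sigma(\rho))$. ∎

**Remark.** To deduce (1.7) from (1.6), we check which term in (1.5) is larger. For $\rho\le1/2$, the minimizing $t$ in $\Sigma_1$ satisfies $e^{-t}\le1/2$. Then $\sum_ke^{-4tk^2}<1+2e^{-t}$, and so $\Sigma_2(\rho/4)<\Sigma_1(\rho)$. For $1/2\le\rho\le2/3$, the choice $t=1$ gives $\Sigma_2(\rho/4)<3/4<\Sigma_1(\rho)$. For $\rho\ge2/3$ we have $\Sigma_1=\ln3$, while $\Sigma_2(\rho/4)$ increases with positive slope and crosses $\ln3$ at $\rho_c$.
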